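\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,10in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\BV}{\mathit{BV}}
\newcommand{\Root}{\mathrm{root}}
\newcommand{\All}{\mathrm{all}}
\newcommand{\Leaves}{\mathrm{leaves}}
\newcommand{\EXP}{\mathrm{EXP}}

\title{One table of values: A short soundness proof for both growing-tree search and continual re-solving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\textbf{Teaser:} The values that Student of Games computes while searching, extended by best-response values, certify that its play is sound.
\end{quote}

\begin{quote}\bf
Student of Games searches with counterfactual regret minimization on a tree that grows over time, and evaluates the leaves with an approximate value function. Schmid et al.\ bounded the regret of this search, and the exploitability that results from using it repeatedly during a game. We give short, self-contained proofs of both bounds. We build one table of values on the whole game and add up the amounts by which it violates the best-response recursion. The growth of the tree then needs no analysis of its own. We recover the regret bound with the same constants. For $D$ re-solving steps, the same table lowers the factor $5D+2$ in the exploitability bound to $3D+2$, and to $2D+2$ when re-solving uses the values that the search itself computes.
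\end{quote}

\section*{Introduction}

In 2007, Zinkevich, Johanson, Bowling and Piccione showed that an imperfect information game can be solved by running a separate learner at each decision~\cite{cfr}. Their algorithm, counterfactual regret minimization (CFR), works on the entire game. Decomposition later made it possible to work on one part at a time~\cite{cfrd}, and DeepStack replaced the remaining parts by a learned value function~\cite{deepstack}. In Student of Games, Schmid et al.\ let the searched part expand while the learners run~\cite{sog}. They call this search growing-tree CFR (GT-CFR).

The main theorem of~\cite{sog} says that the regret of GT-CFR is at most the usual CFR bound for the final tree, plus one error term for each call to the value function. Its proof follows the changing tree. It expands the regret over the leaves of every intermediate tree, regroups the terms by public state and time interval, and repeatedly strips a layer of states from all the trees. A second theorem, on continual re-solving, needs a further argument of similar length.

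In this paper, we derive both theorems from one inequality about one fixed table of values.

\subsection*{Background and Terminology}

We consider finite two-player zero-sum games with perfect recall, in the public-state formalism of~\cite{fosg,sog}. The public states form a tree whose leaves are the terminal states. In public state $p$, player $i$ has a set $\cS_i(p)$ of information states. A player with no decision to make has one dummy action. Let $C(s,a)$ be the set of the player's information states that can immediately follow action $a$ at $s$. By perfect recall, the sets $C(s,a)$ with $s\in\cS_i(p)$ partition the player's information states in the children of $p$.

A \emph{table} is a real function $X$ on one player's information states. For an action $a$, and for a public state or set of public states $P$, we write
\[
X(s,a)=\sum_{s'\in C(s,a)}X(s'),\qquad X[P]=\sum_{p\in P}\ \sum_{s\in\cS_i(p)}X(s).
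\]
The sum of all entries is $X[\All]$. The tables $X^+=\max(X,0)$ and $|X|$ are formed entry by entry, before any summation.

Under a policy profile $\pi$, the counterfactual value $v^\pi(s)$ is the sum over histories in $s$ of the player's expected payoff from that history, weighted by the probability that chance and the other player reach it. The best-response value $\BV^\pi(s)\ge v^\pi(s)$ is its maximum over the player's own policies. The two agree at terminal states, and elsewhere
\begin{equation}\label{eq:rec}
v^\pi(s)=\sum_a\pi(s,a)\,v^\pi(s,a),\qquad \BV^\pi(s)=\max_a \BV^\pi(s,a).
\end{equation}
The expected payoff is $u_i(\pi)=v^\pi[\Root]$, and a best response earns $\BV^\pi[\Root]$.

The average $\bar\pi$ of profiles $\pi^1,\dots,\pi^T$ is defined by averaging each player's reach probabilities. A player's terminal values are affine in the other player's reach probabilities, so under $\bar\pi$ they are the means of their values under the $\pi^t$. With $\bar u_i=\frac1T\sum_t u_i(\pi^t)$, the regret of player $i$ is therefore
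\begin{equation}\label{eq:regret}
R_i^{T,\mathrm{full}}:=\max_{\tau}\sum_{t=1}^T\bigl(u_i(\tau,\pi^t_{-i})-u_i(\pi^t)\bigr)=T\bigl(\BV^{\bar\pi}[\Root]-\bar u_i\bigr).
\end{equation}
The exploitability of one player's policy is the opponent's best-response payoff against it, minus the minimum of that payoff over all policies. The exploitability of a profile is the mean over its two policies.

\subsection*{Related Work}

The two guarantees, and the model of value-function error, are due to Schmid et al.~\cite{sog}. We know of no other proof of them. For fixed lookahead trees, DeepStack has a bound that is linear in the number of re-solving steps, with game-dependent constants~\cite{deepstack}. \v{S}ustr et al.\ extend continual re-solving to general games, and bound exploitability by a sum of solving errors and value errors~\cite{mccr}. Zhang and Sandholm prove convergence in the limit for a one-sided variant of GT-CFR~\cite{obscuro}. For ordinary CFR, the regret decomposition also has laminar and performance-difference proofs~\cite{laminar,bai}.

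Our tools are classical. Lemma~\ref{lem:sum} is the induction of~\cite{cfr}, stated for an arbitrary table. Our use of it amounts to weak duality for the sequence-form best-response program~\cite{stengel}, and parallels Bellman residual bounds~\cite{williams}. The closest earlier idea is that of Brown and Sandholm, who measure regret against substitute counterfactual values in order to warm start CFR~\cite{warm}. Burch et al.\ introduced the re-solving gadget, and used the fact that best responses within subgames add no positive regret~\cite{cfrd}. Lemma~\ref{lem:rm} is the standard analysis of regret matching and regret matching$^+$~\cite{hart,cfrplus}. What we add is the choice of table, and the observation that one bound on its residuals covers both the inside and the outside of a re-solved subgame.

\section*{Results}

We first describe the argument informally. Formal statements are in Materials and Methods, and complete proofs are in the Supplementary Text.

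\subsection*{Proof Summary}

Take any table $V$ that is correct at terminal states. Its \emph{residual} at $s$ is the amount by which $\max_aV(s,a)$ exceeds $V(s)$. A best response earns at most $V[\Root]$ plus the sum of the residuals.

For each iteration of GT-CFR, fill in a table with the search's own estimates on the current tree and with best-response values off it. Let $V$ be the mean of these tables. A state contributes nothing to its residual while it is off the tree. It contributes value-function error while it is a leaf. Once it is expanded, it contributes exactly the regret that its learner is minimizing. Adding these contributions and the error at the root gives the regret bound.

\subsection*{Theoretical Results}

Theorem~\ref{thm:main} is the regret bound of~\cite{sog}, which is Theorem~1 there and Theorem~3 in its supplement. Theorem~\ref{thm:cr} implies the exploitability bound of~\cite{sog}, which is Theorem~2 there and Theorem~5 in its supplement, and has a smaller constant.

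\section*{Discussion}

The table lives on the whole game, so every state has an entry at every iteration, and the sum over time can be taken one state at a time. This replaces the regrouping, the time intervals and the shrinking sequence of trees in the original proof. We also never track the reach probabilities of a deviating policy. For re-solving, the original proof imports a lemma on the value of the gadget game, treats underestimated and overestimated values separately, and introduces a second opt-out game. Here it is enough to split the sum of residuals in two.

We keep the scope of the original analysis. Expanding a state adds all its children, averages are uniform, and the gadget does not mix in an earlier opponent range. The re-solving bound concerns the nested subgames met in one play of the game.

\section*{Materials and Methods}

\subsection*{Value Functions}

A value function $f$ takes a public state $p$ and ranges $B$, the players' own reach probabilities at $p$. It returns an estimate for each information state in $p$. It has \emph{quality $\epsilon,\xi$} if, for every $p$ and $B$, there is a \emph{witness} profile $\pi$ in the subgame at $p$ with ranges $B$ such that, for both players,
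\begin{equation}\label{eq:quality}
(\BV^\pi-v^\pi)[p]\le\epsilon,\qquad |f(p,B)-v^\pi|\,[p]\le\xi .
\end{equation}
The definition in the supplement of~\cite{sog} implies this one. The main text of~\cite{sog} writes a single $\epsilon$ for $\epsilon+\xi$.

\subsection*{Search via Growing-Tree CFR}

By a \emph{subtree} $\cL$ we mean a connected set of public states, each of which has all or none of its children in $\cL$. Those with children in $\cL$ form the interior $\cN(\cL)$. The others are leaves, and the non-terminal leaves form the frontier $\cF(\cL)$. Information states inherit these names from their public states.

Iteration $t$ uses a subtree $\cL^t$ containing the root. Each information state $s$ has a nonnegative vector $Q^{t-1}(s,\cdot)$, with $Q^0=0$. In the interior, $\pi^t(s,\cdot)$ is proportional to this vector, or uniform if the vector is zero. This determines the ranges at the leaves. The search values $\tilde v^t$ are given by $f$ on the frontier and are exact at terminal leaves. In the interior,
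\[
\tilde v^t(s)=\sum_a\pi^t(s,a)\,\tilde v^t(s,a),\qquad r^t(s,a)=\tilde v^t(s,a)-\tilde v^t(s).
\]
Outside the interior we put $r^t=0$. The update is either regret matching, $Q^t=(r^1+\dots+r^t)^+$, or regret matching$^+$, $Q^t=(Q^{t-1}+r^t)^+$.

As in~\cite{sog}, we complete $\pi^t$ to a profile of the whole game by following the witness in each frontier subgame. We abbreviate $v^{\pi^t}$ and $\BV^{\pi^t}$ to $v^t$ and $\BV^t$.

Let $A$ bound the number of actions at an information state. Let $U$ bound the difference between the counterfactual values of two strategies at an information state, as the search evaluates them. We use only that $|r^t(s,a)|\le U$. The last step of the proof of Lemma~3 in~\cite{sog} uses $U$ in the same way. This reading is necessary: we show at the end of the Supplementary Text that the regret bound can fail if $U$ covers only exact values.

\subsection*{Continual Re-solving}

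Fix an agent $i$ with opponent $o$, and let $G_0$ be the game. For $d=0,\dots,D$, search $d$ runs $T$ iterations of GT-CFR on $G_d$ and yields an average profile $\bar\pi^d$. If $d<D$, a public state $p_{d+1}$ of the original game is then chosen for re-solving. As in the supplement of~\cite{sog}, it lies in the tree throughout search $d$.

The game $G_{d+1}$ is the subgame at $p_{d+1}$, preceded by the gadget of~\cite{cfrd}. Its initial histories keep the unnormalized weights that chance and the agent give them in $G_d$ under $\bar\pi^d$. At each $s\in\cS_o(p_{d+1})$, the opponent either enters the subgame or stops and collects counterfactual value $w(s)$ from the agent. We allow two choices of these opt-out values, both taken from search $d$:
\[
\text{computed values}\quad w=\tfrac1T\textstyle\sum_t\tilde v^t,
\qquad\qquad
\text{exact values}\quad w=\tfrac1T\textstyle\sum_t v^t .
\]
The first is available to the algorithm, and the second is analyzed in~\cite{sog}.

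Equations~\eqref{eq:rec} and~\eqref{eq:regret} hold in each $G_d$. So does~\eqref{eq:quality}, because moving the agent's range into the initial weights only multiplies its values, exact and estimated alike, by factors in $[0,1]$. The gadget counts as an interior state of the search tree. The \emph{final policy} $\sigma$ follows $\bar\pi^d_i$ at each state, where $G_d$ is the last game containing that state.

\subsubsection*{Performance Guarantees}

\begin{theorem}\label{thm:main}
Run GT-CFR on trees $\cL^1\subseteq\dots\subseteq\cL^T$ with a value function of quality $\epsilon,\xi$. Then each player $i$ has
\[
R_i^{T,\mathrm{full}}\ \le\ K_i:=\sum_{t=1}^T|\cF(\cL^t)|\,(\epsilon+\xi)+\sum_{p\in\cN(\cL^T)}|\cS_i(p)|\,U\sqrt{AT}.
\]
\end{theorem}

\begin{theorem}\label{thm:cr}
Suppose that the initial search and all $D$ re-solving searches are as in Theorem~\ref{thm:main}. Suppose also that every search tree has at most $F$ frontier public states, and at most $N$ interior information states for each player. Put
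\[
\delta=F(\epsilon+\xi)+NU\sqrt{A/T}.
\]
With computed opt-out values, the final policy has exploitability at most $(2D+2)\delta$. With exact opt-out values, it has exploitability at most $(2D+2)\delta+DF\xi\le(3D+2)\delta$.
\end{theorem}

\clearpage
\section*{Supplementary Text}

\section*{Proofs of Theorems}

\subsection*{Tables and Residuals}

\begin{lemma}\label{lem:sum}
Let $\cL$ be a subtree with root $p$. Let $X$ and $g\ge0$ be tables with $X(s)\le g(s)+\max_aX(s,a)$ at every interior $s$. Then
\[
X^+[p]\le g[\cN(\cL)]+X^+[\Leaves(\cL)].
\]
\end{lemma}

\begin{proof}
If $p$ is a leaf, this is trivial. Otherwise, sum $X^+(s)\le g(s)+\sum_a\sum_{s'\in C(s,a)}X^+(s')$ over the interior. Each information state of $\cL$ outside $p$ occurs exactly once as $s'$, so the interior ones cancel.
\end{proof}

The \emph{residual} of a table $V$ is $g(s)=\max_a\bigl(V(s,a)-V(s)\bigr)^+$, with $g=0$ at terminal states. For any $\pi$, the table $X=\BV^\pi-V$ satisfies the hypothesis of Lemma~\ref{lem:sum}: for a maximizing action $a$ in~\eqref{eq:rec}, we have $X(s)=X(s,a)+V(s,a)-V(s)$. Hence
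\begin{equation}\label{eq:dual}
(\BV^\pi-V)^+[p]\ \le\ g[\cN(\cL)]+(\BV^\pi-V)^+[\Leaves(\cL)].
\end{equation}

\subsection*{Growing Trees}

\begin{lemma}\label{lem:rm}
For all $s$ and $a$, $\ \sum_{t=1}^Tr^t(s,a)\le U\sqrt{AT}$.
\end{lemma}

\begin{proof}
Fix $s$. Both update rules give $r^1+\dots+r^t\le Q^t$ and $0\le Q^t\le(Q^{t-1}+r^t)^+$. Also $Q^{t-1}\cdot r^t=0$, since either $r^t=0$, or $Q^{t-1}$ is a multiple of $\pi^t(s,\cdot)$, under which $r^t$ has mean zero. Thus $\|Q^t\|_2^2\le\|Q^{t-1}\|_2^2+AU^2$, and so $\|Q^T\|_2\le U\sqrt{AT}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define tables for player $i$ on the whole game by
\[
V^t=\begin{cases}\tilde v^t&\text{on }\cL^t,\\ \BV^t&\text{off }\cL^t,\end{cases}
\qquad\qquad V=\frac1T\sum_{t=1}^TV^t,
\]
and let $g$ be the residual of $V$. At terminal states $V^t=v^t$ in both cases, so $V=\BV^{\bar\pi}$ there. Applying~\eqref{eq:dual} to the whole game gives $\BV^{\bar\pi}[\Root]\le V[\Root]+g[\All]$. By~\eqref{eq:regret}, it suffices to prove
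\begin{equation}\label{eq:key}
V[\Root]+g[\All]\ \le\ \bar u_i+K_i/T .
\end{equation}

\emph{The residuals.} If a non-terminal $s$ is not interior at time $t$, its successors are off the tree, so $V^t(s,a)=\BV^t(s,a)\le\BV^t(s)$. Therefore
\[
V^t(s,a)-V^t(s)\ \le\
\begin{cases}
r^t(s,a)&\text{in the interior of }\cL^t,\\
(\BV^t-\tilde v^t)^+(s)&\text{on its frontier},\\
0&\text{off }\cL^t.
\end{cases}
\]
Sum over $t$, and apply Lemma~\ref{lem:rm} at the states of $\cN(\cL^T)$, the only ones that are ever interior. The resulting bound is nonnegative and independent of $a$, so it bounds $Tg(s)$. Summing over $s$,
\[
T\,g[\All]\ \le\sum_{p\in\cN(\cL^T)}|\cS_i(p)|\,U\sqrt{AT}+\sum_t(\BV^t-\tilde v^t)^+[\cF(\cL^t)].
\]

\emph{The root.} The table $X=\tilde v^t-v^t$ vanishes at terminal leaves and satisfies $X(s)=\sum_a\pi^t(s,a)X(s,a)$ in the interior of $\cL^t$. Lemma~\ref{lem:sum}, with zero in place of $g$, gives
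\[
T\bigl(V[\Root]-\bar u_i\bigr)=\sum_t(\tilde v^t-v^t)[\Root]\ \le\ \sum_t(\tilde v^t-v^t)^+[\cF(\cL^t)].
\]

Add the last two displays. Since $\BV^t\ge v^t$,
\[
(\BV^t-\tilde v^t)^++(\tilde v^t-v^t)^+\ \le\ (\BV^t-v^t)+|\tilde v^t-v^t|.
\]
By~\eqref{eq:quality}, this sums to at most $\epsilon+\xi$ on each frontier public state, which proves~\eqref{eq:key}.
\end{proof}

The argument for the root also applies to $X=|\tilde v^t-v^t|$, on the part $\cL^t_p$ of the tree rooted at any $p\in\cL^t$. We record the result for later use:
\begin{equation}\label{eq:noise}
|\tilde v^t-v^t|\,[p]\ \le\ |\cF(\cL^t_p)|\,\xi .
\end{equation}

\subsection*{Continual Re-solving}

\begin{proof}[Proof of Theorem~\ref{thm:cr}]
Let $b_d(\tau)$ be the opponent's best-response payoff in $G_d$ against an agent policy $\tau$. Put $\EXP_d=b_d(\sigma)-\min_\tau b_d(\tau)$. We must bound $\EXP_0$.

Fix $d$. Let $V$ and $g$ be the opponent's tables for search $d$, as constructed above, and write $\bar\pi=\bar\pi^d$. The agent's regret is at most $T\delta$, so $\bar u_o\le u_o(\tau,\bar\pi_o)+\delta\le b_d(\tau)+\delta$ for every $\tau$. Together with~\eqref{eq:key} for the opponent, this gives
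\begin{equation}\label{eq:budget}
V[\Root]+g[\All]\ \le\ \min_\tau b_d(\tau)+2\delta .
\end{equation}
The left side is at least $b_d(\bar\pi_i)$. In $G_D$ we have $\sigma=\bar\pi_i$, so $\EXP_D\le2\delta$.

Now let $d<D$ and $p=p_{d+1}$. Split $g[\All]=g_{\mathrm{in}}+g_{\mathrm{out}}$, where $g_{\mathrm{in}}$ is the sum over $p$ and its descendants. For $\tau\in\{\sigma,\bar\pi_i\}$, let $\BV^\tau$ be the opponent's best-response table in $G_d$, and put $E(\tau)=(\BV^\tau-V)^+[p]$. These two policies agree outside the subgame at $p$, so $\BV^\sigma=V$ at the terminal states outside it. Apply~\eqref{eq:dual} first to $\sigma$, on the game tree cut off at $p$, and then to $\bar\pi_i$, on the subgame at $p$:
\begin{equation}\label{eq:split}
b_d(\sigma)\le V[\Root]+g_{\mathrm{out}}+E(\sigma),\qquad E(\bar\pi_i)\le g_{\mathrm{in}}.
\end{equation}
In the gadget, the opponent takes the better of stopping and entering. So, for both policies, $b_{d+1}(\tau)=w[p]+(\BV^\tau-w)^+[p]$. With computed opt-out values, $w=V$ on $p$, and therefore
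\begin{equation}\label{eq:gadget}
E(\sigma)-E(\bar\pi_i)=b_{d+1}(\sigma)-b_{d+1}(\bar\pi_i)\le\EXP_{d+1}.
\end{equation}
Adding~\eqref{eq:budget}, \eqref{eq:split} and~\eqref{eq:gadget} gives $\EXP_d\le\EXP_{d+1}+2\delta$. Hence $\EXP_0\le(2D+2)\delta$.

For any other $w$, the equality in~\eqref{eq:gadget} holds up to an error of $|w-V|\,[p]$, because $x\mapsto(y-x)^+-(z-x)^+$ is 1-Lipschitz for all $y,z$. With exact opt-out values, \eqref{eq:noise} bounds this error by $F\xi$ in each of the $D$ steps.
\end{proof}

The definition of quality in~\cite{sog} also requires the witness to have regret at most $\epsilon$ in every later subgame. Under that definition, the bound $(3D+2)\delta$ for exact opt-out values holds even if $p$ is not always in the search tree. Indeed, if $p\notin\cL^t$, then $F\ge1$ and $|V^t-v^t|\,[p]=(\BV^t-v^t)[p]\le\epsilon$. So $|w-V|\,[p]\le F(\epsilon+\xi)\le\delta$ in every case.

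\subsection*{The Constant $U$}

The proofs above do not depend on this subsection. It explains what happens if one knows only a bound $U_0$ on differences of \emph{exact} values and payoffs.

By~\eqref{eq:noise}, summed over the children of a public state, the search values of two actions differ by at most $U_0+|\cF(\cL^t)|\xi$. So both theorems hold with $U=U_0+F\xi$, where $F$ bounds the frontier size.

In Theorem~\ref{thm:main}, one cannot simply replace $U$ by $U_0$. Let player~1 choose publicly among $A=101$ actions, and give player~2 no choices. One hundred bad actions end the game with payoff $0$. The good action leads to a state $p$, where a forced move earns $1$. Thus $U_0=1$. Let $f$ be exact, except that it reports $-2000$ to player~1 when that player's range at $p$ is $1$. Its quality is $\epsilon=0$, $\xi=2001$. Run regret matching$^+$ for $T=10^4$ iterations, and expand $p$ after the second.

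The first iteration is uniform and the second plays the good action, after which each bad action has weight $2000$ in $Q$. The good action's weight never exceeds $10^4$. While the bad weights are at least $1000$, the good action therefore has probability at most $0.1$, and each bad weight falls by at most $0.1$ per iteration. So the bad weights stay above $1000$ to the end, and the regret is at least $0.9\cdot9998>8998$. The bound with $U_0$ would be $2\cdot2001+2\sqrt{101\cdot10^4}<6013$.

The exploitability bound of~\cite{sog} does survive this replacement. Put $\alpha=F(\epsilon+\xi)$ and $\beta=NU_0\sqrt{A/T}$, so that it reads $(5D+2)(\alpha+\beta)$. If $\beta\ge U_0/2$, it is at least $U_0$ and holds trivially. Otherwise $U=U_0+F\xi$ gives $\delta\le\frac32\alpha+\beta$. Theorem~\ref{thm:cr} then bounds exploitability by $(4D+3)\alpha+(2D+2)\beta$, which suffices for $D\ge1$. For $D=0$, the average profile has exploitability $(R_1^{T,\mathrm{full}}+R_2^{T,\mathrm{full}})/(2T)\le\delta\le2(\alpha+\beta)$.

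\end{document}
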